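# Joint distribution of Padé poles and zeros for spherical and harmonizable stable noise: a transition at α = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles and zeros of the $[p-1,p]$ Padé approximant to the $Z$-transform of complex noise are studied on compact subsets of the unit disk as $p\to\infty$. The noise is either spherical, with any radial law, or isotropic harmonizable $\alpha$-stable, with a smooth positive spectral density. For spherical noise, and for harmonizable noise with $\alpha>1$, poles and zeros together converge to a single Bergman determinantal process. Independent fair coins decide which points are poles, so poles and zeros repel each other. For harmonizable noise with $\alpha<1$ the poles have the same limit, but each is paired with a zero, and the approximant continues the $Z$-transform across the unit circle. In the harmonizable case the residuals at these poles have size $p^{1-1/\alpha+o(1)}$. The law of the zeros at $\alpha=1$ is left open.

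*Key words:* Padé approximants; random Hankel matrices; stable processes; Froissart doublets

## Introduction

To detect a damped signal with Padé approximants, one must know what pure noise produces inside the unit disk. A common working rule is that a noise pole comes with a nearby zero, forming a Froissart doublet, so that an unpaired pole suggests a signal [4].

Barone [1] associates four statistics with a record of length $2p$: the poles, the zeros, and the normalized residuals at each. He proves that their laws are the same for all spherical noises, in particular the $\alpha$-stable ones, and builds a location test on the pole when $p=1$. Poles and zeros are treated there separately, as the eigenvalues of two Hankel pencils. We ask how the two sets are placed relative to each other when $p$ is large. We also ask whether the answer remains independent of $\alpha$ when the noise is stationary and stable but not jointly spherical.

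The limit is described by the Bergman process, the zero set of a power series with independent standard complex Gaussian coefficients [7]. For spherical noise we prove that the poles and zeros in the disk converge *together* to one copy of this process, each point being labelled pole or zero by a fair coin. A pole thus repels a zero exactly as it repels another pole, and the working rule fails on compact subsets of the disk.

We then consider isotropic harmonizable $\alpha$-stable noise with a smooth positive spectral density. It is stationary, and each observation has a bivariate spherical stable law. The same limit holds for $\alpha>1$. For $\alpha<1$ the limit of the poles is unchanged, but every pole acquires a companion zero. The reason is that the approximation error in the disk has size $p^{1-1/\alpha+o(1)}$.

The marginal density of the poles of Gaussian noise is studied in [2], and that of the zeros is approximated in [3]. Numerical evidence for universality near the unit circle is given in [4]. Clustering on circles, for independent coefficients, is studied in [5]. We know of no earlier joint limit law for poles and zeros in the disk.

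For $\alpha<2$ the transform of harmonizable noise is a random series $\sum A_j/(z-\omega_j)$, with $|\omega_j|=1$ and $A_j$ typically of size $j^{-1/\alpha}$. Gammel and Nuttall [6] proved that Padé approximants continue such a series across the circle when $|A_j|\le C\exp(-j^{1+\gamma})$, $\gamma>0$. For our random series the threshold turns out to be that of absolute summability.

The proof has two ingredients. First, a smooth change of the noise spectrum can be undone by deforming the circle by $O(1/p)$. This is the change of variables behind loop equations [10], used in the manner of the statistical tilt symmetry of [11]. Second, we may then randomize the spectrum, which gives poles and zeros an explicit joint density. Comparison with the Bergman kernel is borrowed from the study of Coulomb gas outliers [8]; the conditional laws of the Bergman process itself are found in [9].

Section 1 fixes the model and bounds derivatives of Hankel determinants. Section 2 treats changes of spectrum. Section 3 identifies the limit process, and Section 4 deduces the results on zeros and residuals. Section 5 gives explicit formulas.

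## 1. Noise model and Hankel determinants

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$, and let $\mathbb D_r=\{|z|<r\}$, $\mathbb D=\mathbb D_1$. We identify a sequence $(a_k)_{k\in\mathbb Z}$ with the functional $a(\sum u_kx^k)=\sum u_ka_k$. A filter $h$ acts by $(ha)(u)=a(hu)$.

Fix $0<\alpha\le2$ and a positive $f\in C^\infty(\mathbb T)$. Isotropic harmonizable noise [14] is defined by
$$\mathbb E\,e^{2i\Re a(u)}=\exp\Big(-\int|u|^\alpha f\,dm\Big).\tag{1}$$
It is called *flat* if $f=1$. By (1), the law of $ha$ depends only on $|h|$.

Let $\mu$ be the random measure with $\mathbb E\exp(-\int u\,d\mu)=\exp(-\int u^{\alpha/2}f\,dm)$ for $u\ge0$. We realize (1) by taking $a$, given $\mu$, to be circular Gaussian with spectral measure $\mu$. This means that $a(u)$ has conditional variance $\int|u|^2d\mu$. Almost surely $a$ acts on all $C^2$ functions.

For $\alpha=2$ the noise is Gaussian. Poles and zeros are invariant under scaling, so for any spherical noise they have the law of the flat case with $\alpha=2$ [1, Th. 1]. In the same way, elliptical noise whose scatter matrix is the Toeplitz matrix of $f$ reduces to $\alpha=2$.

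Write $H_q(b)=(b(x^{j+k}))_{0\le j,k<q}$ and $D_q(b)=\det H_q(b)$. Let $Q$ be the monic polynomial of degree $p$ with $a(x^jQ)=0$ for $0\le j<p$, and put
$$P(z)=a\Big(\frac{Q(z)-Q(x)}{z-x}\Big),\qquad R=\frac PQ=\sum_{j=1}^p\frac{c_j}{z-\xi_j},\qquad F(z)=a\Big(\frac1{z-x}\Big).$$
For $|z|>1$, $zF(z)$ is the $Z$-transform, and $zR(z)$ is its Padé approximant. The poles $\xi_j$, the zeros $\zeta_j$ of $P$ and the residuals $c_j$ are those of [1]. They depend only on $a_0,\dots,a_{2p-1}$.

The function $F$ is also defined in $\mathbb D$. On both sides of the circle the error is
$$\mathcal E=R-F=S/Q,\qquad S(z)=a\big(Q(x)/(x-z)\big).$$
We call the zeros of $S$ in $\mathbb D$ *contact points*. We use the classical formulas
$$Q(z)=\pm\frac{D_p((x-z)a)}{D_p(a)},\qquad S(z)=\pm\frac{D_{p+1}((x-z)^{-1}a)}{D_p(a)}.\tag{2}$$
The second follows by computing the determinant in the bases $1,(x-z),\dots,(x-z)x^{p-1}$ and $1,\dots,x^{p-1},Q$.

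Let $V$ denote the Vandermonde determinant. Heine's formula reads $D_q(b)=b^{\otimes q}(V^2)/q!$. Set
$$\langle\Psi\rangle_b=\frac{b^{\otimes q}(V^2\Psi)}{b^{\otimes q}(V^2)},\qquad [u]=\sum_{j=1}^qu(x_j).$$

For the rest of this section, $q\in\{p,p+1\}$ and $b$ is circular Gaussian with spectral measure $\nu$. Let $\nu_*>0$ be the infimum of $\nu(I)$ over arcs with $m(I)=1/(64p)$. Put $\Lambda=\log(\nu(\mathbb T)/\nu_*)$, so that $\Lambda\ge\log(64p)$. With norms in $L^2(m)$,
$$\int|u|^2d\nu\ge p\nu_*\|u\|^2\qquad\text{if }\|u'\|\le2p\|u\|.\tag{3}$$
Indeed, the total variation of $|u|^2$ is at most $8\pi p\|u\|^2$. Hence its minima over $64p$ equal arcs add up to at least $32p\|u\|^2$.

The first lemma uses rank-one averaging, as in [12, 13].

**Lemma 1.** *Let $\Omega=q^{-1/2}(\omega_j^k)_{k,j}$, where the $\omega_j$ are the $q$-th roots of unity, and let $G=\Omega^TH_q(b)^{-1}\Omega$. Every minor of $G$ of order $k\le2$ has $L^{3/2}$ norm at most $C(p^2\nu_*)^{-k/2}$.*

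*Proof.* Let $t_j$ be independent circular Gaussians of variance $\sigma^2=p^2\nu_*/2$. The vector $(q^{-1}\sum_jt_j\omega_j^k)_{0\le k\le2q-2}$ has covariance at most $p\nu_*I$. By (3) it can be split off from $(b_k)$ as an independent summand. Thus $G=(\Gamma+\operatorname{diag}t)^{-1}$, with $\Gamma$ symmetric and independent of $t$.

The reciprocal of the principal minor $\det G_J$ is affine in each $t_j$, $j\in J$, and the coefficient of $\prod_{J}t_j$ is one. Since $\mathbb E|ut_j+v|^{-3/2}\le C|\sigma u|^{-3/2}$, successive integration gives $\|\det(\sigma G_J)\|_{3/2}\le C^{|J|}$.

It remains to show that every minor of a symmetric matrix of order $n\le4$ is bounded by a constant times the largest principal minor, the empty one included. The minors are the Plücker coordinates of its graph, a Lagrangian subspace of $\mathbb C^n\oplus\mathbb C^n$. By compactness, it suffices that each Lagrangian subspace $\mathcal L$ be transversal to some $\mathbb C^J\oplus\mathbb C^{J^c}$.

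Choose $\mathbb C^J$ complementary to $\mathcal L_0=\mathcal L\cap(\mathbb C^n\oplus0)$. If $(u,v)$ lies in $\mathcal L\cap(\mathbb C^J\oplus\mathbb C^{J^c})$, then $v$ annihilates both $\mathcal L_0$ and $\mathbb C^J$. Hence $v=0$, and then $u=0$. □

We shall also need to look near the circle. Fix $z_0\in\mathbb D$ with $d=1-|z_0|^2\ge1/p$. Capital letters $X,Y,Z,W$ denote the images of $x,y,z,w$ under
$$x\mapsto\frac{x-z_0}{1-\bar z_0x}.$$
Put $\beta_l=X^l-\int X^l\,dm(x)$. For $l>0$, $\beta_l$ is holomorphic in $\mathbb D$ and vanishes at $x=0$. On $\mathbb T$ we have $\beta_{-l}=\bar\beta_l$.

**Lemma 2.** *Let $\psi$ be a sum of two functions, possibly equal, from $\{\Re\beta_j,\Im\beta_j:1\le j\le l\}$. Let $s$ be uniform on $\mathbb D_\eta$, $\eta\le1$, and independent of $b$. Then*
$$\mathbb E|\langle[\psi]\rangle_b|\le Cl\Lambda^3,\qquad \mathbb E|\langle[\psi]^2\rangle_{e^{s\psi}b}|\le C\eta^{-2}l^2\Lambda^5 .$$

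*Proof.* Normalize $\nu(\mathbb T)=1$ and put $\Phi(s)=D_q(e^{s\psi}b)/D_q(b)$. The two brackets are $\Phi'(0)$ and $\Phi''(s)/\Phi(s)$. Each is a sum of at most $Cp^4$ minors as in Lemma 1, multiplied by at most two Gaussians of variance $O(p^2)$. Their $L^{5/4}$ norms are therefore at most $e^{C\Lambda}$. So it suffices to bound their moduli truncated at $A=e^{C'\Lambda}$, with $C'$ large.

We first bound $\Phi$ on $|s|=4$. Write $\psi=\psi_++\psi_-$, where $\psi_+$ is a combination of $\beta_1,\dots,\beta_l$ and $\psi_-=\bar\psi_+$. Let $h_\pm=e^{s\psi_\pm}$, and let $U_\pm$ be the compressions of multiplication by $h_\pm$ to polynomials of degree less than $q$. They are triangular with determinant one, and their norms and those of their inverses are bounded.

The functions $e_j=\sqrt d\,X^j/(1-\bar z_0x)$, $j\ge0$, form an orthonormal basis of the Hardy space, and $|e_j|\le2\sqrt p$. For $\deg u<q$,
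$$h_+u=U_+u+\sum_j\ell_j^+(u)\,x^qe_j,\qquad h_-u=U_-u+\sum_j\ell_j^-(u)\,\overline{xe_j}.$$
For $k\le j$, $X^ku$ is orthogonal to $x^qe_j$, and $X^{-k}u$ is orthogonal to $\overline{xe_j}$. Expanding the exponentials gives $\|\ell^\pm_j\|\le Ce^{-j/l}$.

Substitution in the bilinear form $b(h_+u\cdot h_-\tilde u)$ shows that $\Phi(s)=\det(I+\sum_{j,\pm}A_j^\pm)$ with $A_j^\pm$ of rank at most one. By Lemma 1,
$$\mathbb E\|A_j^\pm\|^{1/2}\le e^{C\Lambda-j/(2l)} .$$
Multilinearity and Hadamard's inequality give $|\Phi(s)|\le\prod(1+\|A_j^\pm\|)$. The logarithm of each factor has $L^2$ norm $O(\Lambda)$. For $j>C''l\Lambda$ that norm is $O(e^{-j/(8l)})$. Hence
$$M=1+\int\log^+|\Phi(4x)|\,dm(x)\qquad\text{satisfies}\qquad \|M\|_{L^2}\le Cl\Lambda^2 .$$

By the Poisson–Jensen formula, $\Phi$ has at most $CM$ zeros $s_k$ in $\mathbb D_3$, and on $\overline{\mathbb D}$
$$|\Phi'/\Phi|+|\Phi''/\Phi|^{1/2}\le CM+C\sum_k|s-s_k|^{-1}.$$
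For imaginary $s$, $e^{s\psi}b$ has the law of $b$. Averaging over $s\in[-i,i]$ gives $\mathbb E\min(|\Phi'(0)|,A)\le C\,\mathbb EM\log A$. This is the first bound.

The integral of $|s-s_k|^{-1}$ over a set of area $\sigma$ is at most $C\sqrt\sigma$. So the part of $\mathbb D$ where $|\Phi''/\Phi|>y$ has area at most $CM^2/y$. Integrating over $1\le y\le A$ gives the second bound. □

## 2. Universality with respect to the spectrum

From now on $a$ is flat unless stated otherwise. The centre $z_0$ may depend on $p$, subject to
$$pd/\log^{15}p\to\infty.\tag{4}$$
Let $\mu_*$ be the infimum of $\mu(I)$ over arcs with $m(I)=1/(128p)$. The masses of $256p$ equal arcs are independent copies of $(256p)^{-2/\alpha}\mu(\mathbb T)$. The variable $\mu(\mathbb T)$ has finite moments of all real orders below $\alpha/2$. Therefore
$$\mathbb E\log^+(p^{-2/\alpha}/\mu_*)=o(\log p),\qquad \mathbb E\log^5(\mu(\mathbb T)/\mu_*)=O(\log^5p).\tag{5}$$
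The logarithms of the determinants below are integrable, by Hadamard's inequality and the bound on $\det G$ in the proof of Lemma 1.

**Theorem 1.** *Assume (4), and let $\varphi=\sum_{l\ge1}\gamma_l\beta_l$ with $(\gamma_l)$ rapidly decreasing. The flat noise $a$ can be coupled with a noise $\tilde a$ distributed as $e^\varphi a$ so that, for $q\in\{p,p+1\}$ and $h=(x-z)^{\pm1}$,*
$$\mathbb E\left|\log\Big|\frac{D_q(h\tilde a)}{D_q(ha)}\Big|-\frac14\sum_ll|\gamma_l|^2\pm\frac12\Re\varphi(z)\right|=O\Big(\frac{\log^5p}{(pd)^{1/3}}\Big).$$
*The bound is uniform for $|Z|\le r<1$ and for $(\gamma_l)$ in bounded sets of rapidly decreasing sequences.*

*Proof.* The field $v=x(\bar\varphi-\varphi)/(2p)$ is tangent to $\mathbb T$. Let $\tau_t$ be its flow, and define
$$a_t(u)=a\big(|\tau_t'|^{1/\alpha}\,(e^{t\varphi}u)\circ\tau_t\big),\qquad 0\le t\le1 .$$
By (1) and a change of variable, $a_t$ has the law of $e^{t\varphi}a$. We take $\tilde a=a_1$.

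The second bound of Lemma 2 needs some extra averaging. List the functions $\psi$ of that lemma as $\psi_1,\psi_2,\dots$ by increasing degree $l_j$, so that $l_j\le j\le Cl_j^2$. Put $\eta=(pd)^{-1/3}$ and $g=\exp\sum s_j\psi_j$, with $s_j$ independent and uniform on $\mathbb D_{\eta j^{-10}}$.

Let $b_t=gha_t$. Given $\mu$ and $g$, it is Gaussian. Since $v'=O(1/(pd))$, we have $1/2\le|\tau_t'|\le2$ for large $p$. The parameter $\Lambda$ of $b_t$ is thus at most $C\log p+\log(\mu(\mathbb T)/\mu_*)$. We apply Lemma 2 conditionally and then use (5).

Differentiation gives $\dot b_t(u)=b_t(vu'+(\varphi+u_0)u)$, where
$$u_0=\alpha^{-1}(v'-v/x)+v\,(t\varphi'+h'/h+g'/g).$$
Let $K(x,y)=(v(x)-v(y))/(x-y)$. Then $\sum_jv(x_j)\partial_jV^2=V^2\sum_{j\ne k}K(x_j,x_k)$. A check on monomials shows that $\int K(x,y)\,dm(y)=-\varphi(x)/(2p)$. Hence
$$K^\circ(x,y)=K(x,y)+\frac{\varphi(x)+\varphi(y)}{2p}$$
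has mean zero in each variable. Heine's formula now yields
$$\frac d{dt}\log D_q(b_t)=\Big\langle\sum_{j,k}K^\circ(x_j,x_k)\Big\rangle_{b_t}+\langle[U]\rangle_{b_t},\qquad U=\Big(1-\frac qp\Big)\varphi+u_0-v'.\tag{6}$$

We have the identities
$$\frac y{x-y}=\frac{(Y+z_0)(1+\bar z_0X)}{d\,(X-Y)},\qquad x\frac{dX}{dx}=\frac{(X+z_0)(1+\bar z_0X)}d .$$
The first shows that $pd\,K$ is a smooth function of $(X,Y)$ with uniformly bounded derivatives. Therefore
$$K^\circ=\frac1{pd}\sum_{l,l'\neq0}k_{ll'}\,\beta_l(x)\beta_{l'}(y)$$
with rapidly decreasing coefficients. By polarization and Lemma 2, the first term in (6) has $L^1$ norm $O(\eta^{-2}(pd)^{-1}\log^5p)$.

The two identities also show that $pd\,U=\sum U_lX^l$ with $\sum|lU_l|\le C$. By Lemma 2, the second term in (6) differs from $q\int U\,dm$ by $O((pd)^{-1}\log^3p)$ in $L^1$.

The functions $\varphi$, $v'$ and $v/x$ have mean zero. Also $\int vu'\,dm=(4\pi ip)^{-1}\oint(\bar\varphi-\varphi)\,du$, and this integral can be computed in either variable $x$ or $X$. Consequently
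$$q\int U\,dm=\frac q{2p}\Big(t\sum_ll|\gamma_l|^2\mp\varphi(z)+O(\eta)\Big).$$
The right side of (6) is thus almost surely integrable in $t$, so $D_q(b_t)$ never vanishes. Integration proves the assertion with $gh$ in place of $h$.

Finally, $\frac{d}{d\sigma}\log D_q(g^\sigma b)=\sum s_j\langle[\psi_j]\rangle_{g^\sigma b}$. By Lemma 2, removing $g$ at $t=0$ and $t=1$ costs $O(\eta\log^3p)$ in $L^1$. □

Let $\mathcal X_p^-$ and $\mathcal X_p^+$ be the counting measures of the poles and of the contact points in $\mathbb D$, in the coordinate $Z$. Tildes refer to $\tilde a$. The orthogonal projection of $L^2(\mathbb D_\rho)$ onto holomorphic functions has kernel
$$\mathsf B_\rho(Z,W)=\frac{\rho^2}{\pi(\rho^2-Z\bar W)^2}.$$

**Corollary 1.** *Under the hypotheses of Theorem 1, for $\chi\in C_c^\infty(\mathbb D)$,*
$$\mathbb E|\tilde{\mathcal X}_p^\pm(\chi)-\mathcal X_p^\pm(\chi)|\to0,\qquad \mathbb E\,\mathcal X_p^\pm(\chi)\to\frac12\int\chi(Z)\,\mathsf B_1(Z,Z)\,dA(Z).$$
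*The first limit is uniform on bounded sets of $(\gamma_l)$.*

*Proof.* By (2), $\mathcal X_p^\pm(\chi)$ is the integral of $\Delta\chi/(2\pi)$ against the corresponding $\log|D_q(ha)|$. The deterministic terms in Theorem 1 are harmonic in $z$, which gives the first limit.

For the second, take
$$\varphi=\log\frac{1-\bar zx}{1-\bar z_0x}=-\sum_{l\ge1}\frac{\bar Z^l}l\beta_l .\tag{7}$$
Then $(x-z)^{\pm1}a$ has the law of $(x-z_0)^{\pm1}e^{\pm\varphi}a$. Apply Theorem 1 with $\pm\varphi$ and $h=(x-z_0)^{\pm1}$. Up to a harmonic function of $z$,
$$\mathbb E\log|D_q((x-z)^{\pm1}a)|=-\tfrac14\log(1-|Z|^2)+o(1)$$
locally uniformly in $Z$. Now integrate against $\Delta\chi/(2\pi)$. □

## 3. Joint distribution of poles and contact points

We use the following known facts [7, 15].

**Proposition 1.** *(a) Suppose $n$ points have density proportional to $|\det(u_j(w_k))|^2$. They form a determinantal process whose kernel $\mathsf K$ is the projection onto the span of $u_1,\dots,u_n$.*

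*(b) A determinantal process with projection kernel $\mathsf K$ satisfies $\mathbb E\prod(1-\chi(w))=\det(I-\sqrt\chi\,\mathsf K\sqrt\chi)$ for compactly supported $0\le\chi\le1$.*

*(c) The Bergman process is determinantal with kernel $\mathsf B_1$. Its number of points in $\mathbb D_r$ is distributed as a sum of independent Bernoulli variables with means $r^{2k}$, $k\ge1$.*

Let $(\mathcal B^-,\mathcal B^+)$ be obtained by giving independent fair signs to the points of the Bergman process. Point processes carry the vague topology.

**Theorem 2.** *For flat noise with $0<\alpha\le2$ and centres satisfying (4),*
$$(\mathcal X_p^-,\mathcal X_p^+)\to(\mathcal B^-,\mathcal B^+)\quad\text{in law},$$
*and the number of points in any compact set is uniformly integrable. For $z_0=0$ the same holds for every noise (1).*

*Proof.* The last sentence follows from the flat case and Corollary 1, since $f$ is a constant multiple of $|e^\varphi|^\alpha$ for a suitable $\varphi$. In the flat case Corollary 1 gives tightness. Let $\mathcal X$ be a subsequential limit. For any of the processes below, $N_r$ denotes the number of points, of either sign, with $|W|<r$.

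*Step 1: an exact density.* Let $\varphi=T\sum e^{-\sqrt l}g_l\beta_l$, where $T>0$ and the $g_l$ are standard complex Gaussians, independent of each other and of $a$. Given $\varphi$, the noise $e^{\bar\varphi}a$ has the law of $e^\varphi a$. By Corollary 1 its points also converge to $\mathcal X$, for each fixed $T$.

Before filtering, replace $a_k$ by $0$ for $k<-L$. As $L\to\infty$ with $p$ fixed, $Q$ and $S$ converge locally uniformly, so their zeros in $\mathbb D$ converge too.

The filter $e^{\bar\varphi}$ is a power series in $y=1/x$ with constant term one. It acts by multiplying the series $\sum_{k\ge-L}a_ky^{k+L}$. For the truncated and filtered noise, $\mathcal E|_{\mathbb D}$ is a rational function with $p$ poles and $p+L-1$ zeros in $\mathbb C$. Call these points $w_1,\dots,w_n$, where $n=2p+L-1$. Put $\epsilon_j=-1$ at poles and $\epsilon_j=1$ at zeros. The Padé conditions say that
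$$e^{\bar\varphi}\sum_{k\ge-L}a_ky^{k+L}=a_{-L}\prod_{j=1}^n(1-w_jy)^{\epsilon_j}+O(y^{n+1}).$$

Let $\lambda(w)$ and $\Xi$ be the vectors of coefficients of $y,\dots,y^n$ in $\log\frac{1-wy}{1-z_0y}$ and in $\bar\varphi$. Taking logarithms,
$$t:=\sum_j\epsilon_j\lambda(w_j)=t_0+\Xi ,$$
where $t_0$ depends only on $a$. The Gaussian vector $\Xi$ is nondegenerate, because the $\beta_{-l}$ span all positive powers of $\beta_{-1}$. Given $a$, the vector $t$ therefore has a density $\varrho(t)\propto\exp(-\|t-t_0\|^2)$, for a Hermitian norm on $\mathbb C^n$.

For any prescribed numbers of poles and zeros, the map from unordered configurations of distinct nonzero points to $t$ is injective, by uniqueness of Padé approximants. Since $\partial t_k/\partial w_j=-\epsilon_jw_j^{k-1}$, its real Jacobian is $|V(w)|^2$. The map is polynomial with nonzero Jacobian, so its image has full measure. Given $a$, the configuration thus has density
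$$|V(w_1,\dots,w_n)|^2\;\varrho\Big(\sum_j\epsilon_j\lambda(w_j)\Big).\tag{8}$$
The same expression has total mass one for every other split of the $n$ points into poles and zeros.

By the conjugate of (7), $\|\lambda(w)\|^2\le T^{-2}\sum_le^{2\sqrt l}|W|^{2l}$. The scalar product $(\lambda(w),\Xi)$ is holomorphic in $w$ and has variance $\|\lambda(w)\|^2$. Cauchy's formula on a larger circle then gives, for $\rho<1$,
$$\sup_{|W|\le\rho}\|\lambda(w)\|+\mathbb E\sup_{|W|\le\rho}|(\lambda(w),\Xi)|\le C_\rho/T,\tag{9}$$
uniformly in $p$ and $L$.

*Step 2: uniform integrability.* Fix $r<\rho<1$. Select $k$ of the points with $|W|<\rho$, and condition on $a$, on the signs and on all other points. By (8) their density on $\mathbb D_\rho^k$ is
$$|\Psi(W_1,\dots,W_k)|^2\exp\Big(-\Big\|\sum_{j\le k}\epsilon_j\lambda(w_j)\Big\|^2\Big),$$
where $\Psi$ is holomorphic and divisible by $V(W_1,\dots,W_k)$. Its monomials are orthogonal and have degree at least $k(k-1)/2$. So all $k$ points lie in $\mathbb D_r$ with probability at most $(r/\rho)^{k(k+1)}e^{C_\rho^2k^2/T^2}$.

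Fix $T$ so large that this is at most $\theta^{k^2}$ with $\theta<1$. Then
$$\mathbb P(N_r\ge k,\ N_\rho\le k^3)\le k^{3k}\theta^{k^2}.$$
This inequality survives the limit $L\to\infty$ if $N_\rho$ counts the closed disk.

Now condition on the event that $|g_l|\le l$ for all $l$, which has positive probability. Corollary 1 bounds the conditional mean of $N_\rho$. Markov's inequality then gives a conditional tail $O(k^{-3})$ for $N_r$, so $N_r$ is conditionally bounded in $L^2$. The $L^1$ coupling of Corollary 1 transfers uniform integrability to the flat noise. In particular $\mathcal X$, with its signs forgotten, has intensity $\mathsf B_1(Z,Z)$.

*Step 3: the positions.* Fix $\rho$. Let $T\to\infty$ slowly with $p$, and $L\to\infty$ quickly, so that the points of Step 1 still converge to $\mathcal X$.

Let $\omega$ be the largest change in $\log\varrho$ caused by adding to $t$ at most $2N_\rho$ terms $\pm\lambda(w)$ with $|W|<\rho$. Since $N_\rho$ is tight, (9) shows that $\omega\to0$ in probability.

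Condition on $a$, on the signed points outside $\{|W|<\rho\}$, and on the number of points of each sign inside. Up to a total variation error tending to zero in probability, the factor $\varrho$ can be dropped from (8). The modified process still converges to $\mathcal X$.

In the modified process the inner signs are uniformly shuffled, independently of the positions. By Proposition 1(a), the positions are conditionally determinantal. In the coordinate $W$, their kernel $\mathsf K$ projects onto a space of holomorphic functions on $\mathbb D_\rho$. Hence $\mathsf K\le\mathsf B_\rho$.

For trace class operators $0\le A\le A'\le I$, differentiation along the segment gives
$$0\le\det(I-A)-\det(I-A')\le\operatorname{tr}(A'-A).$$
Let $0\le\chi\le1$ be continuous with compact support in $\mathbb D_\rho$. Fatou's lemma and Step 2 give $\liminf\mathbb E\operatorname{tr}(\chi\mathsf K)\ge\int\chi\,\mathsf B_1(Z,Z)\,dA$. Therefore
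$$\Big|\mathbb E\prod_{W\in\mathcal X}(1-\chi(W))-\det(I-\sqrt\chi\,\mathsf B_\rho\sqrt\chi)\Big|\le\int\chi\,\big(\mathsf B_\rho-\mathsf B_1\big)(Z,Z)\,dA .$$
Letting $\rho\to1$ shows that the positions of $\mathcal X$ form the Bergman process.

*Step 4: the signs.* Let $N^-$ and $N^+$ count the poles and zeros with $|W|<\rho$. Turning one such zero $w$ into a pole leaves $V$ unchanged and replaces $t$ by $t-2\lambda(w)$. Each resulting configuration arises in $N^-+1$ ways. Since (8) has mass one on configurations with $p+1$ poles,
$$\mathbb E\Big[\frac1{N^-+1}\sum_{\text{inner zeros }w}\frac{\varrho(t-2\lambda(w))}{\varrho(t)}\Big]\le1 .$$
Each ratio is at least $e^{-\omega}$. By Fatou's lemma, $\mathcal X$ satisfies $\mathbb E[N^+/(N^-+1)]\le1$. The same holds with the signs exchanged.

Put $\vartheta=(N^-+1)/(N_\rho+2)$. Adding the two inequalities gives
$$\mathbb E\Big[\frac{N_\rho+1}{N_\rho+2}\cdot\frac1{\vartheta(1-\vartheta)}\Big]\le4 .$$
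As $\rho\to1$ we have $N_\rho\to\infty$. Since $\vartheta(1-\vartheta)\le1/4$, with equality only at $1/2$, it follows that $\vartheta\to1/2$ in probability.

By Step 3, the signs of $\mathcal X$ are uniformly shuffled in every $\mathbb D_\rho$. The signs in a fixed smaller disk are thus drawn without replacement from a large, asymptotically balanced urn. Hence they are fair and independent, given the positions. □

## 4. Size of the error, residuals and zeros

Put $\kappa=1-1/\alpha$. As before, $\epsilon_w=-1$ at poles and $\epsilon_w=1$ at contact points.

**Theorem 3.** *For every noise (1) and $r<r'<1$,*
$$\frac1{\log p}\,\sup_{|z|\le r}\Big|\log|\mathcal E(z)|-\sum_{|w|<r'}\epsilon_w\log|z-w|-\kappa\log p\Big|\to0\quad\text{in probability}.$$

*Proof.* The function inside the modulus is harmonic in $\mathbb D_{r'}$. It can therefore be bounded through its $L^1$ norm on a disk of intermediate radius, where the sum has tight $L^1$ norm. By (2) and Theorem 1 with $z_0=0$, it suffices to treat flat noise.

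Fix $0<\delta<1$, and define $\rho$ by $1-\rho^2=d=p^{\delta-1}$. We first show that, for $|z|=\rho$,
$$\mathbb E\big|\log|\mathcal E(z)|-\kappa\log p\big|\le(C\delta+o(1))\log p ,\tag{10}$$
with $C$ depending only on $\alpha$.

*Lower bound.* Given $\mu$ and $a_0,\dots,a_{2p-1}$, the value $R(z)$ is fixed. The value $F(z)$ is Gaussian with variance
$$\min_{\deg u<2p}\int\Big|\frac1{z-x}-u\Big|^2d\mu\ \ge\ \frac{p\mu_*}d .$$
Here (3) applies because $(z-x)^{-1}$ has only negative frequencies, has squared norm $1/d$, and has a derivative of squared norm at most $2/d^3$. With (5), this bounds the negative part in (10).

*Upper bound.* Fix an integer $n_0>2/\alpha$. Let $\phi$ be the Taylor polynomial of degree $p$ of $(d/(1-\bar zx))^{n_0}$, rescaled so that $\phi(z)=1$. The truncation error is smaller than any power of $p$. So $|\phi|\le C(d/|1-\bar zx|)^{n_0}$ on $\mathbb T$.

By orthogonality, $S(z)=a(Q\phi/(x-z))$. Write $Q/Q(z)=\phi+(x-z)u$ and solve the orthogonality relations for $u$. This gives
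$$\mathcal E(z)=a\Big(\frac{\phi^2}{x-z}\Big)-\mathbf y^TH_p((x-z)a)^{-1}\mathbf y,\qquad \mathbf y=(a(x^j\phi))_{0\le j<p}.$$

Let $\Sigma=\sum_I\mu(I)^{1/2}\sup_I|\phi|$, the sum being over $p$ equal arcs. Given $\mu$, the first term has standard deviation at most $C\Sigma/d$. The usual bound on Dirichlet kernels shows that the standard deviations of the entries of $\Omega^{-1}\mathbf y$ add up to at most $C\sqrt p\,\Sigma\log p$. Apply Hölder's inequality and Lemma 1 to $(x-z)a$, for which $\nu_*\ge d^2\mu_*/4$. We get
$$\mathbb E\big[|\mathcal E(z)|\,\big|\,\mu\big]\le \frac{C\Sigma}d+\frac{C\,\Sigma^2\log^2p}{d\sqrt{\mu_*}} .$$
Subadditivity gives
$$\mathbb E(p^{1/\alpha}\Sigma)^{\alpha/2}\le C\sum_I\sup_I|\phi|^{\alpha/2}\le Cpd=Cp^\delta .$$
Since $1/d\le p$, Jensen's inequality and (5) bound the positive part in (10).

*Passage to the interior.* Let $\mathcal G$ be the Green function of $\mathbb D_\rho$, extended by zero. By the Poisson–Jensen formula, $\log|\mathcal E(z)|$ equals the Poisson integral of its values on $|z|=\rho$, minus $\sum\epsilon_w\mathcal G(z,w)$. The Poisson integral is controlled by (10).

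Fix $r<r''<r'$ and a large $A$. For $|z|\le r''$ and $|w|\ge r'$, the function $\mathcal G(z,\cdot)$ is uniformly Lipschitz and $O(1-|w|)$. Decompose it near the circle by a smooth partition of unity subordinate to boxes
$$s/2\le1-|w|\le2s,\qquad|\arg w-\theta|\le As .$$
Here $s$ is dyadic, $d/4\le s\le1/A$, and there are $O(1/(As))$ boxes for each $s$.

Divide each piece by $s$ and view it in the coordinate centred at $z_0=(1-s)e^{i\theta}$. The resulting functions are bounded by $C$, equicontinuous, and supported in one compact set depending on $A$. Each support has $\mathsf B_1(Z,Z)\,dA$-measure at most $CA$.

Theorem 2 holds along every sequence of such centres, hence uniformly over them. In its limit the signs are independent. By uniform integrability, the signed sum of one piece therefore has $L^1$ norm at most $s(C\sqrt A+o(1))$. There are $O(\log p)$ values of $s$, so all pieces together contribute at most $(CA^{-1/2}+o(1))\log p$. This contribution is harmonic in $z$, so its supremum on $\mathbb D_r$ obeys a bound of the same form.

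The rest of the sum involves a tight number of points, in a compact set. It differs from $-\sum_{|w|<r'}\epsilon_w\log|z-w|$ by a quantity bounded in probability. Markov's inequality, with $\delta\to0$ and $A\to\infty$, completes the proof. □

**Theorem 4.** *Let the noise be given by (1), let $r<1$, and let $p\to\infty$.*

1. *For every $\alpha$, the poles in $\mathbb D$ converge in law to $\mathcal B^-$. Uniformly over the poles in $\mathbb D_r$, $\log|c_j|/\log p\to\kappa$ in probability.*

2. *If $\alpha>1$, the poles and the zeros of $R$ in $\mathbb D$ converge jointly in law to $(\mathcal B^-,\mathcal B^+)$. The same holds for spherical noise with any radial density, and for elliptical noise with the Toeplitz scatter matrix of $f$.*

3. *If $\alpha<1$, then with probability tending to one $|R-F|\le p^{\kappa/3}$ at all points of $\mathbb D_r$ farther than $p^{\kappa/2}$ from the poles. For $\chi\in C_c(\mathbb D)$,*
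$$\sum_j\chi(\zeta_j)-\sum_j\chi(\xi_j)\to\sum_{F(w)=0}\chi(w)\quad\text{in probability}.\tag{11}$$
*The largest distance from a pole in $\mathbb D_r$ to the nearest zero tends to $0$ in probability.*

4. *For every $\alpha$, (11) holds for continuous $\chi$ with compact support in $\{|z|>1\}$.*

*Proof.* We work in a disk slightly larger than $\mathbb D_r$. By Theorem 2, outside an event of arbitrarily small probability, the poles and contact points there are bounded in number and uniformly separated. Theorem 3 then gives
$$|\mathcal E(z)|=p^{\kappa+o(1)}\prod_w|z-w|^{\epsilon_w}.\tag{12}$$
Now $R=\mathcal E+F$, where $F$ is holomorphic in $\mathbb D$, does not depend on $p$, and is almost surely not identically zero. So $R$ and $\mathcal E$ have the same residuals. This proves the first point.

If $\kappa>0$, then $|\mathcal E|\ge p^{\kappa/3}>|F|$ outside the disks of radius $p^{-\kappa/2}$ about the contact points. By Rouché's theorem, $R$ has exactly one zero in each of these disks and no others. The second point follows from Theorem 2 and the reduction to $\alpha=2$ in Section 1.

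If $\kappa<0$, (12) gives the bound on $R-F$. Surround the poles and the zeros of $F$ by disks of a small fixed radius. Outside their union, $|\mathcal E|<|F|$ with probability tending to one. In each component of the union, the number of zeros of $R$ therefore equals the number of poles plus the number of zeros of $F$. The number of disks is tight, so the components shrink with the radius. This proves the third point.

For the last point, the reversed sequence $a_{2p-1-k}$ is again of type (1), with density $f(\bar x)$. Let $\mathcal E^\vee$ be its error function. Its approximant comes from the reversed exponential sum, and comparison of the expansions at infinity gives
$$\mathcal E(z)=-z^{-2p-1}\mathcal E^\vee(1/z).$$
By Theorem 3, $\mathcal E$ is exponentially small on compact subsets of $\{|z|>1\}$, away from the poles. The preceding argument applies. □

*Remark 1.* At $\alpha=1$, Theorem 3 does not decide which of $\mathcal E$ and $F$ dominates, and the law of the zeros in the disk remains open.

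*Remark 2.* We have found the order of the residuals in compact subsets of the disk, but not their limit law. Noise with independent $\alpha$-stable observations, $\alpha<2$, is neither spherical nor of type (1), and is not covered.

## 5. Explicit distributions

Assume the noise is as in the second point of Theorem 4. Let $N^-$ and $N^+$ be the numbers of poles and zeros in $\mathbb D_r$. By Proposition 1(c), for $s,t\in[0,1]$,
$$\mathbb E\,s^{N^-}t^{N^+}\to\prod_{k\ge1}\Big(1+\Big(\frac{s+t}2-1\Big)r^{2k}\Big).$$
In the limit law each count has mean $r^2/(2(1-r^2))$, and their covariance is $-r^4/(4(1-r^4))$.

The pole–pole, zero–zero and pole–zero pair correlations of the limit coincide. Relative to independent points they all equal
$$1-\Big(1-\Big|\frac{z-w}{1-\bar wz}\Big|^2\Big)^2,$$
which vanishes quadratically at $z=w$.

Finally, consider the rule that reports a signal when some pole in $\mathbb D_r$ has no zero within distance $\varepsilon$. Let $p\to\infty$ and then $\varepsilon\to0$. For spherical noise, and for harmonizable noise with $\alpha>1$, its false alarm probability tends to
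$$1-\prod_{k\ge1}\big(1-r^{2k}/2\big),$$
which is about $0.63$ at $r=0.8$. For harmonizable noise with $\alpha<1$ it tends to zero for every fixed $\varepsilon$.
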